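# When Can Membership Inference Be Bounded on Representative Data? A Characterization for Binary Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy (DP) bounds the advantage of membership inference attacks when training records are independent. Humphries et al. showed that the bound fails for dependent records, and pointed to a representative training sample as the key safeguard. We ask what any defense can achieve when the records are dependent but the sample is representative, meaning that every fixed bounded statistic is close on average to its population value.

We answer this question for distribution-free binary classification on countable domains. A concept class can be learned with small membership advantage on all representative training sets if and only if both its Littlestone dimension and its statistical dimension are finite. If both are finite, one (computationally unrestricted) learner is accurate, differentially private, and safe against every attack. If either is infinite, every learner that beats random guessing has a non-vanishing advantage on some data that is arbitrarily close to independent under all product tests. For thresholds on the rationals, a learner with error α has advantage arbitrarily close to 1 − 2α or more.

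The safely learnable classes lie strictly between those learnable with pure DP and those learnable with approximate DP. On finite domains, with realizable labels and a variance bound on each statistic, the required sample size is polynomially related to the statistical dimension, up to the logarithm of the domain size.

## 1 Introduction

A Membership Inference Attack (MIA) uses a trained model to decide whether a given record was in its training set [1, 2]. The standard defense is Differential Privacy (DP) [3]. When records are independent and identically distributed (IID), Humphries et al. [4] prove that an $(\varepsilon,\delta)$-DP learner limits the advantage of every attack to

$$\frac{e^\varepsilon-1+2\delta}{e^\varepsilon+1}. \tag{1}$$

They also show that (1) fails badly for dependent records. This happens even in a *fair* experiment, where members and non-members have the same marginal distribution.

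Their counterexamples are visibly biased. The training set comes from one subpopulation, and a single statistic distinguishes it from the population. They conclude that it is critical to train on a representative sample. This leaves a basic question open. If the sample is representative but the records are not independent, can membership inference be bounded, by DP or by anything else?

Earlier work gives sufficient conditions on the data under which DP keeps some of its guarantees [5, 6], and examples in which it loses them [7, 8]. It does not determine which learning problems admit a defense. We determine this for binary classification.

There are exactly two obstructions. The first is measured by the Littlestone dimension [9], which also governs learning with approximate DP [10, 11]. The second is measured by a statistical dimension of the kind that Feldman [12] introduced for statistical query algorithms [13]. It asks whether the subpopulations in the construction of Humphries et al. can be made invisible to every fixed statistic.

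We prove the following results.

- **A characterization.** A class on a countable domain can be learned with small advantage on all representative data if and only if both dimensions are finite (Theorem 3.1). A very weak and a very strong reading of this requirement turn out to be equivalent.
- **Attacks on every learner.** Let a learner have error at most $\alpha<1/2$ on realizable IID data. If the statistical dimension is infinite, it suffers advantage at least $(1-2\alpha)/4$ on some representative data. If the Littlestone dimension is infinite, the bound rises to $1-2\alpha-\eta$ for every $\eta>0$ (Section 4).
- **A defense.** If both dimensions are finite, one learner is accurate and safe without knowing the population or the dependence. On finite domains, with realizable labels and a variance bound, we also obtain polynomially matching sample bounds (Section 5).
- **The relation to DP.** Learnability with pure DP is sufficient for safe learnability but not necessary. Learnability with approximate DP is necessary but not sufficient (Theorem 6.1).

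## 2 Preliminaries

Table 1 lists our notation. The feature space $X$ is countable, and records lie in $Z=X\times\{0,1\}$. A *population* is a probability distribution on $Z$. It is *realizable* by a class $C\subseteq\{0,1\}^X$ if some $c\in C$ has zero error on it. A *statistic* is a function $\varphi:Z\to[0,1]$.

**Table 1: Notation**

| Notation | Description |
|---|---|
| $S=(z_1,\dots,z_n)$ | Training set |
| $\hat S$ | Empirical distribution of $S$ |
| $\mathcal D$ | Joint distribution of $S$ on $Z^n$ |
| $\mu$ | Mean population; for a training set, $\mu=\mathbb E\hat S$ |
| $P\varphi$ | Expectation of $\varphi$ under the population $P$ |
| $L_P(h)$ | Error of the classifier $h$ on $P$ |
| $\mathrm{opt}_\mu$ | $\inf_{c\in C}L_\mu(c)$ |
| $s(P)$ | Spread of a random population $P$ |

A *learner* $A$ is a randomized map from $Z^n$ to classifiers $h:X\to\{0,1\}$, which need not belong to $C$. It releases $h$ as a function and nothing else. Its *IID error* is the supremum of $\mathbb E_{S\sim P^n}L_P(A(S))$ over realizable populations $P$. We place no limit on computation.

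### 2.1 Membership Inference with Dependent Records

We use the non-IID experiment of Humphries et al. [4].

> **Algorithm 1: Membership experiment**
> 1. Draw $S\sim\mathcal D$ and train $h=A(S)$.
> 2. Flip a fair coin. Depending on the outcome, draw a member $z\sim\hat S$ or an independent non-member $z\sim\mu$.
> 3. The attack knows $A$ and $\mathcal D$, receives $(h,z)$, and guesses the outcome.

The experiment is fair, since $z$ has marginal $\mu$ in both cases. Let $\varphi_h(z)$ be the probability that the attack declares $z$ a member. The *membership advantage* is the true positive rate minus the false positive rate:

$$\mathrm{Adv}=\mathbb E\big[\hat S\varphi_h-\mu\varphi_h\big]. \tag{2}$$

### 2.2 Representative Training Sets

All random populations in this paper take countably many values.

**Definition 2.1 (Spread).** The spread of a random population $P$ with mean $\mu$ is

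$$s(P)=\sup_\varphi\ \mathbb E|P\varphi-\mu\varphi|,$$

where $\varphi$ ranges over statistics. The spread of $\mathcal D$ is $s(\hat S)$.

Small spread is our weak notion of a representative sample. The supremum is outside the expectation, so it only asks for a law of large numbers for each fixed statistic. Our defense assumes nothing more. Our attacks use data that satisfies a much stronger notion.

**Definition 2.2 (Quasi-independence).** $\mathcal D$ is $\eta$-quasi-independent if every record has marginal $\mu$ and, for all statistics $\varphi_1,\dots,\varphi_n$,

$$\Big|\mathbb E\prod_{i}\varphi_i(z_i)-\prod_i\mu\varphi_i\Big|\le\eta .$$

If each record is reduced to $b$ bits by fixed functions, the result is within total variation $2^{bn}\eta$ of its IID counterpart. In our attacks, $\eta$ can be made arbitrarily small after $n$ is fixed. Applying the definition to pairs of records gives $\operatorname{Var}(\hat S\varphi)\le 1/(4n)+\eta$, and hence

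$$s(\hat S)\le\sqrt{1/(4n)+\eta}. \tag{3}$$

### 2.3 Two Dimensions of a Concept Class

The *Littlestone dimension* [9] is defined recursively. The empty class has dimension $-1$, and a nonempty class has dimension at least $0$. For $r\ge0$, we have $\mathrm{Ldim}(V)\ge r+1$ if and only if, for some $x$, both classes $\{c\in V:c(x)=y\}$, $y\in\{0,1\}$, have dimension at least $r$. The dimension equals the optimal mistake bound for online prediction, and it is at least the VC dimension. We use two standard facts.

**Fact 2.1** (Shelah; see [10, Theorem 3]). If $\mathrm{Ldim}(C)=\infty$, then for every $N$ there are points $x_1,\dots,x_N$ and concepts $c_1,\dots,c_N\in C$ such that $c_j(x_i)=1$ exactly when $i\ge j$.

**Fact 2.2** (see [14]). There is an absolute constant $c_0$ with the following property. If $C$ has VC dimension at most $d$, where $d\ge1$, then every population $P$ satisfies

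$$\mathbb E_{S\sim P^k}\sup_{c\in C}|L_{\hat S}(c)-L_P(c)|\le c_0\sqrt{d/k}.$$

Call a random population *realizable* if each of its values is realizable, possibly by different concepts. Call it *balanced* if its mean satisfies $\mu(x,0)=\mu(x,1)$ for all $x$.

**Definition 2.3 (Statistical dimension).** $\mathrm{sd}(C)$ is the supremum of $1/s(P)$ over balanced realizable random populations $P$. It is $0$ if there are none.

This is a variant of Feldman's combined statistical dimension for distribution-free learning [12]. It is large when there are perfectly classifiable subpopulations whose mixture has purely random labels, and no fixed statistic tells them apart.

A realizable population vanishes on one of $(x,0)$ and $(x,1)$. Hence every balanced realizable $P$ satisfies

$$2s(P)\ge\mu(x,1)\quad\text{for all }x. \tag{4}$$

In particular, $\mathrm{sd}(C)\le4|X|$ when $X$ is finite.

### 2.4 Differential Privacy in Machine Learning

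An algorithm is $(\varepsilon,\delta)$-DP if $\Pr[A(S)\in R]\le e^\varepsilon\Pr[A(S')\in R]+\delta$ for every event $R$ and all inputs $S,S'$ that differ in one entry [3]. *Pure* DP means $\delta=0$, and *approximate* DP allows $\delta$ to be negligible in $n$. A class can be learned to arbitrarily small IID error with approximate DP if and only if its Littlestone dimension is finite [10, 11].

The following fact is obtained by adding Laplace noise to the nonzero counts of a histogram and thresholding.

**Fact 2.3 (Private selection** [15, 16]**).** For all $\varepsilon,\delta,\beta>0$ there are an integer $k^*$ and an $(\varepsilon,\delta)$-DP algorithm that takes a list of arbitrary items and returns either $\bot$ or an item of the list. If some item occurs at least $k^*$ times, it returns $\bot$ with probability at most $\beta$.

## 3 A Characterization of Safe Learning

**Theorem 3.1 (Main theorem).** *For a class $C\subseteq\{0,1\}^X$ on a countable set $X$, the following are equivalent.*

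**(a)** *There are $n$, $\eta>0$, $\alpha<1/2$, $\gamma<(1-2\alpha)/4$, and a learner on $n$ records with IID error at most $\alpha$, such that $\mathrm{Adv}\le\gamma$ for every attack and every $\eta$-quasi-independent $\mathcal D$.*

**(b)** *$\mathrm{Ldim}(C)<\infty$ and $\mathrm{sd}(C)<\infty$.*

**(c)** *For all $\alpha,\gamma\in(0,1)$ there is $s_0>0$ such that the following holds. For all $\varepsilon,\delta>0$ and all sufficiently large $n$, some $(\varepsilon,\delta)$-DP learner on $n$ records satisfies*

$$\mathbb E L_\mu(h)\le\mathrm{opt}_\mu+\alpha\qquad\text{and}\qquad\mathrm{Adv}\le\gamma$$

*for every attack and every $\mathcal D$ with spread at most $s_0$.*

We call such a class *safely learnable*. Condition (a) asks for weak accuracy on realizable IID data and modest protection on quasi-independent data. Condition (c) gives arbitrarily good accuracy and protection on all sufficiently representative data, whether or not it is realizable.

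Condition (c) implies (a). Indeed, take $\alpha=\gamma=1/8$, and choose $n$ and $\eta$ so that the right side of (3) is at most $s_0$. Section 4 shows that (a) implies (b), and Section 5 shows that (b) implies (c).

## 4 Attacks on Representative Training Sets

Both attacks use only the predicted labels of $h$. They therefore also apply to learners that release more than the classifier.

### 4.1 Infinite Statistical Dimension

The first attack uses the mixture construction of [4] and the loss attack of [2].

**Theorem 4.1.** *Let $P$ be a balanced realizable random population, and let $A$ be a learner on $n$ records with IID error at most $\alpha$. Then some attack has $\mathrm{Adv}\ge(1-2\alpha)/4$ on some $(n\,s(P))$-quasi-independent $\mathcal D$. Moreover, this $\mathcal D$ satisfies $\operatorname{Var}(\hat S\varphi)\le1/(4n)+\operatorname{Var}(P\varphi)$ for every statistic $\varphi$.*

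*Proof.* Consider the mixture that draws $P$ and then $S\sim P^n$. It is quasi-independent as claimed, since

$$\Big|\mathbb E\prod_iP\varphi_i-\prod_i\mu\varphi_i\Big|\le\sum_i\mathbb E|P\varphi_i-\mu\varphi_i|\le n\,s(P).$$

The variance bound follows from the law of total variance. Every IID distribution also has both properties.

Let $r=\mathbb E L_{\hat S}(h)$ under the mixture. Since $P$ is balanced, every classifier has $L_\mu(h)=1/2$. Declaring the correctly classified records to be members thus gives advantage $1/2-r$ on the mixture.

Next, fix a value of $P$, use the IID distribution $P^n$, and declare the misclassified records to be members. Averaged over $P$, the advantage is at least $r-\alpha$, so it is at least $r-\alpha$ for some value of $P$. The larger of $1/2-r$ and $r-\alpha$ is at least $(1-2\alpha)/4$. ∎

If $\mathrm{sd}(C)=\infty$, we can take $s(P)\le\eta/n$, so (a) fails.

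For a DP learner with IID error $\alpha$, the quantity $r-\alpha$ is at most (1). The ordinary loss attack on the mixture then has advantage at least $1/2-\alpha$ minus (1).

### 4.2 Infinite Littlestone Dimension

The second attack needs no conflicting labels. An accurate learner for thresholds must reveal the rough position of one training record. We arrange for every record to carry the rough positions of all the others, hidden among decoys. One revealed position then exposes every member. The Ramsey step follows Alon et al. [10].

**Theorem 4.2.** *Let $\mathrm{Ldim}(C)=\infty$, and let $A$ be a learner on $n$ records with IID error at most $\alpha$. For every $\eta>0$, some attack has $\mathrm{Adv}\ge1-2\alpha-\eta$ on an $\eta$-quasi-independent $\mathcal D$ whose marginal $\mu$ is realizable.*

*Proof.* Fix an integer $w\ge6$ with $n/(2\sqrt w)\le\eta$. Let $m$ be a large even integer, and put $b=m^{nw}\ge m^6$. Below, $o(1)$ refers to $m\to\infty$ with $n$ and $w$ fixed.

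*Step 1: A homogeneous set.* Take the points of Fact 2.1, ordered by index, with $N$ sufficiently large. For a training set $S$ and points $x,x'$, possibly equal, put

$$p(S,x,x')=\Pr_{h=A(S)}[h(x)=h(x')=1].$$

Color each set $K$ of $n+2$ points by the table of values $\lfloor b\,p(S,x,x')\rfloor$ for $S\in(K\times\{0,1\})^n$ and $x,x'\in K$, naming the elements of $K$ by their ranks. The number of colors does not depend on $N$. By Ramsey's theorem, there is a set of $mb+n+2$ points whose $(n+2)$-subsets all have the same color. Let $U$ consist of its $mb$ smallest points.

The points of any configuration $(S,x,x')$ in $U$ can be padded to $n+2$ distinct points using the discarded ones, without changing their ranks. This gives the following property.

> **(H)** Within $U$, the value $\lfloor b\,p(S,x,x')\rfloor$ depends only on the labels of $S$ and on the order pattern, including ties, of the features of $S$ together with $x$ and $x'$.

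Cut $U$ into $m$ consecutive blocks of $b$ points. Name each point by a pair $(u,t)$, where $u\in[m]$ is its block and $t=(t^1,\dots,t^w)\in([m]^n)^w$ identifies it within the block. Give it label $1$ exactly when $u>m/2$. Let $\mu$ be uniform on these labeled points. By Fact 2.1, $\mu$ is realizable.

*Step 2: The training distribution.* Draw $u_1,\dots,u_n$ independently and uniformly from $[m]$. Independently for each $i$, do the following:

1. Draw $t_i\in([m]^n)^w$ and $l_i\in[w]$ uniformly.
2. For every $j\ne i$, overwrite coordinate $j$ of $t_i^{l_i}$ with $u_j$.
3. Let $z_i$ be the point $(u_i,t_i)$ with its label.

The overwritten values are uniform and independent of $u_i$, so each $z_i$ has law $\mu$.

To check quasi-independence, put $g_i=\mathbb E[\varphi_i(z_i)\mid u_1,\dots,u_n]$ and $\bar g_i=\mathbb E[\varphi_i(z_i)\mid u_i]$. Fix $u_i$, and view $\varphi_i$ as a function $f$ of a uniformly random $t$. Write $t^l_{-i}$ for the vector $t^l$ without coordinate $i$, and let

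$$f_l(v)=\mathbb E[f\mid t^l_{-i}=v]-\mathbb Ef.$$

The variables $f_l(t^l_{-i})$ are projections of $f-\mathbb Ef$ onto mutually orthogonal subspaces. Hence $\sum_l\mathbb Ef_l^2\le\operatorname{Var}f\le1/4$. Since $g_i-\bar g_i=\frac1w\sum_lf_l(u_{-i})$, Jensen's inequality gives $\mathbb E(g_i-\bar g_i)^2\le1/(4w)$.

The records are independent given $u_1,\dots,u_n$, and the variables $\bar g_i$ are independent. Therefore

$$\Big|\mathbb E\prod_i\varphi_i(z_i)-\prod_i\mu\varphi_i\Big|=\Big|\mathbb E\prod_ig_i-\mathbb E\prod_i\bar g_i\Big|\le\frac n{2\sqrt w}\le\eta.$$

*Step 3: The learner remains accurate.* Couple $S\sim\mathcal D$ with $S'\sim\mu^n$ so that both have the same blocks $u_1,\dots,u_n$. These blocks are distinct with probability at least $1-n^2/m$. In that case, $(S,x,x)$ and $(S',x,x)$ have the same pattern for every $x$ outside these blocks. By (H),

$$\mathbb E L_\mu(A(S))\le\alpha+n^2/m+n/m+1/b=\alpha+o(1).$$

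*Step 4: The classifier locates a record.* Let $\theta_j$ be the average of $h$ on block $j$. Call $j<m$ a *jump* if $\theta_{j+1}-\theta_j>m^{-2}$.

If there is no jump, then $\theta_{j'}-\theta_j\le1/m$ for all $j<j'$, and so $L_\mu(h)\ge1/2-1/(2m)$. By Step 3 and Markov's inequality, this has probability at most $2\alpha+o(1)$.

Now fix $S$, and suppose that blocks $j$ and $j+1$ contain no record of $S$. By (H) and the symmetry of $p$ in $x,x'$, the values $p(S,x,x')$ for distinct $x,x'$ in these two blocks all lie in one interval $[p_0,p_0+1/b]$. Thus $\mathbb E\theta_j^2$ and $\mathbb E\theta_{j+1}^2$ are at most $p_0+2/b$, while $\mathbb E\theta_j\theta_{j+1}\ge p_0$. It follows that

$$\mathbb E(\theta_{j+1}-\theta_j)^2\le4/b.$$

The probability that any such $j$ is a jump is at most $m\cdot4m^4/b=o(1)$. So, with probability at least $1-2\alpha-o(1)$, there is a first jump $J$, and some $u_i$ lies in $\{J,J+1\}$.

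*Step 5: The attack.* For a record $z$ with features $(u,t)$, let $I(z)\subseteq[m]$ consist of $u$ and the $nw$ entries of $t$. The attack computes $J$ from $h$. It declares $z$ a member if $J$ exists and $I(z)$ meets $\{J,J+1\}$.

Every member satisfies $I(z)\supseteq\{u_1,\dots,u_n\}$. By Step 4, the true positive rate is at least $1-2\alpha-o(1)$. A non-member is independent of $h$ and has uniform entries, so the false positive rate is at most $2(nw+1)/m=o(1)$. Taking $m$ large completes the proof. ∎

Thus (a) also fails when $\mathrm{Ldim}(C)=\infty$, which completes the proof that (a) implies (b).

## 5 A Defense When Both Dimensions Are Finite

The defense makes the output fall, with high probability, in a short list that depends only on the population. An attack can then use only a few fixed statistics, and the sample is representative for each of them. Finite statistical dimension gives uniform convergence, and finite Littlestone dimension turns uniform convergence into a short list.

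Throughout this section, $q=\max\{1,\mathrm{sd}(C)\}$ and $d=\max\{1,\mathrm{Ldim}(C)\}$ are finite.

### 5.1 Uniform Convergence without Independence

**Lemma 5.1.** *For every realizable random population $P$, some fixed classifier $h$ satisfies $\mathbb EL_P(h)\le q\,s(P)$.*

*Proof.* Let $\mu=\mathbb EP$, and let $h(x)$ be a most likely label of $x$ under $\mu$. Define the statistic

$$\omega(x,y)=\min\{\mu(x,0),\mu(x,1)\}/\mu(x,y),$$

with $0/0=0$. Then $a:=\mu\omega$ equals $2\,\mathbb EL_P(h)$. We may assume $a>0$.

Reweight the law of $P$ by the factor $P\omega/a$, and let $P'(z)=\omega(z)P(z)/P\omega$. Under the reweighted law $\mathbb E'$, the population $P'$ is realizable. Its mean is $z\mapsto\omega(z)\mu(z)/a$, so it is balanced. For a statistic $\varphi$, put $\bar\varphi=\mu(\omega\varphi)/a\in[0,1]$. Then

$$\mathbb E'|P'\varphi-\bar\varphi|=\frac1a\,\mathbb E\big|(P-\mu)(\omega\varphi)-\bar\varphi\,(P-\mu)\omega\big|\le\frac{2s(P)}a.$$

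Hence $1/q\le s(P')\le2s(P)/a$, which is the claim. ∎

The next proof uses an energy increment argument, as in the weak regularity lemma of Frieze and Kannan [17].

**Lemma 5.2 (Uniform convergence).** *For every random population $P$ with mean $\mu$ and every integer $T\ge1$,*

$$\mathbb E\sup_{c\in C}|L_P(c)-L_\mu(c)|\le\frac{2q}{\sqrt T}+3q\,2^Ts(P).$$

*Proof.* It suffices to bound $\mathbb E|L_P(c)-L_\mu(c)|$ for an arbitrary choice $c=c(P)\in C$. Let $Q$ be the population that draws its feature from $(P+\mu)/2$ and labels it by $c$. Then $Q$ is a realizable random population. After drawing $P$, draw $(x,y)\sim Q$.

We build partitions $\mathcal B_0,\dots,\mathcal B_T$ of the set of values of $P$. The partition $\mathcal B_0$ is trivial. For a cell $B\in\mathcal B_t$, let $s_B$ be the spread of $Q$ conditioned on $B$, and let $\varphi_B$ attain it. Such a statistic exists by compactness of $[0,1]^Z$ and dominated convergence. Form $\mathcal B_{t+1}$ by splitting each $B$ according to the sign $\xi\in\{\pm1\}$ of $Q\varphi_B-\mathbb E[Q\varphi_B\mid B]$. Then $|\mathcal B_t|\le2^t$.

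The variables $f_t=\mathbb E[y\mid x,\mathcal B_t]$ form a martingale, so $\sum_{t<T}\mathbb E(f_{t+1}-f_t)^2\le1/4$. Fix $t<T$ with

$$\mathbb E|f_{t+1}-f_t|\le\frac1{2\sqrt T}.$$

Let $B$ be the random cell of $\mathcal B_t$ that contains $P$, and let $\xi'=\xi-\mathbb E[\xi\mid B]$. Then $|\xi'|\le2$, $\mathbb E[\xi'\mid B]=0$, and

$$\mathbb Es_B=\mathbb E[\xi'\,Q\varphi_B]=\mathbb E[\xi'\varphi_B(x,y)].$$

View $f_t$ as a function of $(x,B)$, set to $0$ where it is undefined. Put $\psi_B(x)=(1-f_t)\varphi_B(x,0)+f_t\varphi_B(x,1)$. For each cell, this is a fixed statistic that ignores the label. We have

$$\varphi_B(x,y)=\psi_B(x)+(y-f_t)\big(\varphi_B(x,1)-\varphi_B(x,0)\big).$$

Since $\mathbb E[\xi'\mid B]=0$, the contribution of the first term to $\mathbb Es_B$ is

$$\tfrac12\mathbb E\big[\xi'(P\psi_B+\mu\psi_B)\big]=\tfrac12\mathbb E\big[\xi'(P\psi_B-\mu\psi_B)\big]\le2^Ts(P).$$

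In the second term, conditioning on $x$ and $\mathcal B_{t+1}$ replaces $y$ by $f_{t+1}$. Its contribution is therefore at most $1/\sqrt T$. Thus $\mathbb Es_B\le1/\sqrt T+2^Ts(P)$.

Apply Lemma 5.1 to $Q$ within each cell. This gives classifiers $h_B$ with $\mathbb EL_Q(h_B)\le q\,\mathbb Es_B$. The probabilities that $c$ and $h_B$ disagree under $P$ and under $\mu$ add up to $2L_Q(h_B)$. Hence

$$|L_P(c)-L_\mu(c)|\le2L_Q(h_B)+|L_P(h_B)-L_\mu(h_B)|.$$

The last term has expectation at most $2^Ts(P)$, because there are at most $2^T$ classifiers $h_B$. Combining the bounds and using $q\ge1$ proves the lemma. ∎

### 5.2 Choosing from a Short List

Uniform convergence alone does not protect members, since the choice among nearly optimal classifiers can encode the data. We now restrict this choice. The construction adapts the irreducibility method of Ghazi et al. [18]; see also Lyu [19].

For $V\subseteq C$, a classifier $h$, and a finite set $K\subseteq X$, let $V[h,K]$ be the set of concepts in $V$ that agree with $h$ on $K$. For integers $k\ge1$ and $r\ge0$, define

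$$G(V,k,r)=\{h\in\{0,1\}^X:\ \mathrm{Ldim}(V[h,K])\ge r\text{ whenever }|K|\le k\}.$$

This set grows with $V$ and shrinks as $k$ or $r$ increases. Also, $V\subseteq G(V,k,0)$ and $G(V,k,d+1)=\emptyset$.

**Lemma 5.3.** *If $G(V,k,r+1)=\emptyset$, then $|G(V,dk+1,r)|\le(k+1)^d$.*

*Proof.* We build a decision tree that queries the labels of an unknown classifier. Let $U$ be the set of concepts in $V$ that are consistent with the answers so far. While $\mathrm{Ldim}(U)>r$, play the following round.

For each $x$, let $g(x)$ be a label $y$ that maximizes the dimension of $\{c\in U:c(x)=y\}$. Restricting $U$ to the other label strictly lowers its dimension. Since $g\notin G(V,k,r+1)$, there is a set $K$ with $|K|\le k$ and $\mathrm{Ldim}(V[g,K])\le r$. Query the points of $K$ in order, and stop at the first answer that differs from $g$.

If some answer differs, the dimension of $U$ drops. If none does, it drops to at most $r$. So there are at most $d$ rounds, each with at most $k+1$ outcomes. The tree has depth at most $dk$ and at most $(k+1)^d$ leaves.

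Suppose that $h,h'\in G(V,dk+1,r)$ reach the same leaf, with class $U$, and differ at $x$. Then both restrictions of $U$ at $x$ have dimension at least $r$. This gives $\mathrm{Ldim}(U)\ge r+1$, a contradiction. ∎

Fix $\alpha\in(0,1)$, and set

$$\Delta=\frac\alpha{d+2},\qquad k_0=\lceil c_0^2d/\alpha^2\rceil,\qquad k_{j+1}=dk_j+1,\qquad\ell=(d+1)^2(k_d+1)^d.$$

> **Algorithm 2: The selection rule $F(P)$, for a population $P$**
> 1. For $j=0,\dots,d+1$, let $V_j=\{c\in C:L_P(c)-\mathrm{opt}_P\le\alpha-j\Delta\}$.
> 2. Let $r_j$ be the largest $r$ with $G(V_j,k_j,r)\ne\emptyset$.
> 3. Take the first $j\le d$ with $r_j=r_{j+1}$.
> 4. Return an element of $G(V_{j+1},k_{j+1},r_j)$, chosen by any fixed rule.

Each $V_j$ is nonempty, and $d\ge r_0\ge\dots\ge r_{d+1}\ge0$. The index in step 3 therefore exists.

**Lemma 5.4.** *For every population $\mu$ there is a set $H_\mu$ of at most $\ell$ classifiers with the following properties.*

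1. *Every $h\in H_\mu$ has $L_\mu(h)\le\mathrm{opt}_\mu+2\alpha$.*
2. *If $\sup_{c\in C}|L_P(c)-L_\mu(c)|\le\Delta/4$, then $F(P)\in H_\mu$.*

*Proof.* For $j=0,\dots,d$, put

$$W_j=\{c\in C:L_\mu(c)-\mathrm{opt}_\mu\le\alpha-(j+\tfrac12)\Delta\}.$$

Let $H_\mu$ be the union of the sets $G(W_j,k_{j+1},r)$ over all $j,r\in\{0,\dots,d\}$ for which $G(W_j,k_j,r+1)=\emptyset$. Lemma 5.3 gives $|H_\mu|\le\ell$.

A classifier $h\in G(W_j,k_{j+1},r)$ agrees with some concept of $W_j$ on any $k_0$ points. Drawing $S\sim\mu^{k_0}$ and using Fact 2.2, we get

$$L_\mu(h)=\mathbb EL_{\hat S}(h)\le\mathbb E\sup_{c\in W_j}L_{\hat S}(c)\le\mathrm{opt}_\mu+2\alpha.$$

For the second property, note that the excess error of each concept differs between $P$ and $\mu$ by at most $\Delta/2$. Hence $V_{j+1}\subseteq W_j\subseteq V_j$. For the index $j$ chosen by the algorithm, monotonicity gives $G(W_j,k_j,r_j+1)=\emptyset$ and $F(P)\in G(W_j,k_{j+1},r_j)$. ∎

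### 5.3 The Learner

*Proof that (b) implies (c).* We obtain excess error $3\alpha$, which suffices after rescaling $\alpha$. Put $\beta=\min\{\alpha,\gamma\}/6$ and

$$T=\Big\lceil\Big(\frac{32q}{\beta\Delta}\Big)^2\Big\rceil,\qquad s_0=\min\Big\{\frac{\beta\Delta}{48q\,2^T},\ \frac\gamma{2\ell}\Big\}.$$

Take $k^*$ from Fact 2.3, and let $m=\ell k^*$. Choose a group size $n'$, and then any $n\ge mn'$, large enough that

$$\frac{8c_0\sqrt{d/n'}}\Delta+\frac{n'^2}n\le\frac\beta m. \tag{5}$$

> **Algorithm 3: The safe learner**
> 1. Choose $m$ disjoint groups of $n'$ indices uniformly at random.
> 2. Apply $F$ to the empirical distribution of each group.
> 3. Apply private selection to the resulting $m$ classifiers. Release the result, or the constant classifier $0$ if the result is $\bot$.

The groups are chosen independently of the data, and changing one record changes at most one of the $m$ classifiers. So the learner is $(\varepsilon,\delta)$-DP.

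Let $\mathcal D$ have spread at most $s_0$. By Lemma 5.2, the quantity $\sup_c|L_{\hat S}(c)-L_\mu(c)|$ has expectation at most $\beta\Delta/8$. It is therefore at most $\Delta/8$, except with probability $\beta$.

Given $S$, each group is within total variation $n'^2/n$ of an IID sample from $\hat S$. By Fact 2.2, Markov's inequality, and (5), every group estimates every $L_{\hat S}(c)$ to within $\Delta/8$, except with total probability $\beta$.

When both events hold, Lemma 5.4 places all $m$ classifiers in $H_\mu$, and one of them occurs at least $k^*$ times. Hence the released classifier lies in $H_\mu$ with probability at least $1-3\beta$. Its expected error is at most $\mathrm{opt}_\mu+2\alpha+3\beta\le\mathrm{opt}_\mu+3\alpha$.

The set $H_\mu$ does not depend on $S$. By (2), every attack satisfies

$$\mathrm{Adv}\le3\beta+\sum_{h\in H_\mu}\mathbb E|\hat S\varphi_h-\mu\varphi_h|\le3\beta+\ell s_0\le\gamma.$$

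This completes the proof of Theorem 3.1. ∎

The learner needs to know neither $\mu$ nor $\mathcal D$. The quantity $\log(1/s_0)$ is bounded by a polynomial in $q$, $d$, $1/\alpha$, and $1/\gamma$, with no dependence on $X$.

### 5.4 Polynomial Bounds on Finite Domains

On a finite domain both dimensions are finite, and the question becomes how many records are needed. Say that $\mathcal D$ has *variance factor* $\kappa$ if $\operatorname{Var}(\hat S\varphi)\le\kappa/n$ for every statistic $\varphi$. Pairwise independent records have variance factor $1/4$.

The upper bound below combines Feldman's minimax argument [12] with noisy multiplicative weights [20].

**Theorem 5.1.** *Let $X$ be finite.*

1. *Suppose that a learner has IID error at most $\alpha<1/2$, and that $\mathrm{Adv}<(1-2\alpha)/4$ for every attack and every $\mathcal D$ with variance factor $1$. Then $n\ge\frac34\mathrm{sd}(C)$.*
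2. *Let $\alpha,\gamma\in(0,1)$, $\kappa>0$, and $n\ge64\kappa q^4\ln|Z|/(\alpha^4\gamma^2)$. Some learner has $\mathrm{Adv}\le\gamma$ for every attack and every $\mathcal D$ with variance factor $\kappa$. If in addition $\mu$ is realizable, then $\mathbb EL_\mu(h)\le\alpha+\gamma/2$.*

*Proof.* For part 1, suppose that $\mathrm{sd}(C)>4n/3$. Then some balanced realizable $P$ has $\operatorname{Var}(P\varphi)\le s(P)<3/(4n)$ for all $\varphi$. Theorem 4.1 gives a contradiction.

For part 2, fix a population $\nu$. For every realizable random population $P$, Lemma 5.1 and the triangle inequality give

$$\min_h\mathbb EL_P(h)\le q\,s(P)\le2q\max_\varphi\mathbb E|P\varphi-\nu\varphi|.$$

By convexity, the maximum is attained at a $\{0,1\}$-valued $\varphi$. There are finitely many such pairs $(h,\varphi)$. The minimax theorem therefore yields a distribution $\Lambda_\nu$ on them such that

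$$\mathbb E_{\Lambda_\nu}L_P(h)\le2q\,\mathbb E_{\Lambda_\nu}|P\varphi-\nu\varphi|\quad\text{for every realizable population }P. \tag{6}$$

Set $\tau^2=\alpha^2/(8q^2)$ and $T=\lceil4q^2\ln|Z|/\alpha^2\rceil$. The assumption on $n$ gives $n\ge T\kappa/(\tau^2\gamma^2)$.

The learner starts from the uniform distribution $\nu_1$ on $Z$. In round $t=1,\dots,T$, it draws $(h_t,\varphi_t)\sim\Lambda_{\nu_t}$ and $\zeta_t\sim N(0,\tau^2)$, and sets

$$a_t=\hat S\varphi_t+\zeta_t,\qquad g_t=4(a_t-\nu_t\varphi_t),\qquad\nu_{t+1}\propto\nu_te^{g_t\varphi_t}.$$

It releases $h_t$ for a uniformly random $t$.

Compare this with an *ideal* run that uses $\mu\varphi_t$ in place of $\hat S\varphi_t$. The ideal run is independent of $S$. By the chain rule for relative entropy,

$$\mathbb E_S\,\mathrm{KL}(\text{ideal run}\,\|\,\text{run on }S)=\sum_t\frac{\mathbb E(\hat S\varphi_t-\mu\varphi_t)^2}{2\tau^2}\le\frac{T\kappa}{2n\tau^2}\le\frac{\gamma^2}2,$$

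where the $\varphi_t$ come from the ideal run. By Pinsker's inequality, the two runs have expected total variation distance at most $\gamma/2$. The integrand of (2) lies in $[-1,1]$ and has mean zero in the ideal run. Hence $\mathrm{Adv}\le\gamma$.

For accuracy, consider the ideal run, and put $e_t=\mu\varphi_t-\nu_t\varphi_t$. Hoeffding's lemma gives

$$\mathrm{KL}(\mu\|\nu_t)-\mathrm{KL}(\mu\|\nu_{t+1})\ge g_te_t-g_t^2/8.$$

The expectation of the right side over $\zeta_t$ is $2e_t^2-2\tau^2$. Summing over $t$ gives

$$\frac1T\sum_t\mathbb Ee_t^2\le\frac{\ln|Z|}{2T}+\tau^2\le\frac{\alpha^2}{4q^2}.$$

If $\mu$ is realizable, then (6) and the Cauchy–Schwarz inequality bound the expected error of the ideal run by $\alpha$. Passing to the real run adds at most $\gamma/2$. ∎

This learner reads the data only through $T$ Gaussian mechanisms. It therefore satisfies Rényi DP [21] of every order $\lambda>1$, with parameter $\lambda T/(2n^2\tau^2)\le\lambda\gamma^2/(2\kappa n)$.

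**Example (Parities).** Label the uniform distribution on $\mathbb F_2^b\setminus\{0\}$ by a uniformly random parity. The labels are uniform and pairwise independent. So this random population is balanced, and $\operatorname{Var}(P\varphi)\le1/(4(2^b-1))$. By Theorem 4.1, a learner as in part 1 needs more than $3(2^b-1)$ records. On IID data, $O(b/\varepsilon)$ records suffice for constant error with pure DP, for $\varepsilon\le1$ [22].

## 6 Safe Learning Lies between Pure and Approximate DP

**Theorem 6.1.** *For binary concept classes on countable domains,*

$$\text{learnable with pure DP}\ \subsetneq\ \text{safely learnable}\ \subsetneq\ \text{learnable with approximate DP}.$$

*Proof.* We prove the two inclusions and then show that each is strict.

*The inclusions.* The second inclusion follows from Theorem 3.1 and [11].

For the first, let $C$ be learnable with pure DP. Then $\mathrm{Ldim}(C)<\infty$ by [10]. Take a $(1,0)$-DP learner on $n$ records with IID error at most $1/8$. On each realizable population, it achieves error at most $1/4$ with probability at least $1/2$. By group privacy, its output on one fixed training set does so with probability at least $e^{-n}/2$. Averaging, every realizable random population $P$ admits a fixed $h$ with

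$$\Pr[L_P(h)\le1/4]\ge e^{-n}/2. \tag{7}$$

If $P$ is balanced, then $L_\mu(h)=1/2$, and so $s(P)\ge e^{-n}/8$. Thus $\mathrm{sd}(C)<\infty$.

*The second inclusion is strict.* We use lines over finite fields, as in [12, 23]. Let $X$ be the disjoint union of the planes $\mathbb F_p^2$ over all primes $p$, and let $C$ consist of the indicators of lines. Two positive examples determine the concept, so $\mathrm{Ldim}(C)\le2$. Hence $C$ is learnable with approximate DP.

Choose a uniformly random non-vertical line in $\mathbb F_p^2$. Let $P$ put half its mass uniformly on the line, with label $1$, and half uniformly on the rest of the plane, with label $0$. This is balanced and realizable. Let $U'$ and $U$ be uniform on the line and on the plane. Then

$$P\varphi-\mu\varphi=\tfrac12(U'-U)\varphi(\cdot,1)-\tfrac1{2(p-1)}(U'-U)\varphi(\cdot,0).$$

The points of the line in distinct columns are pairwise independent. So $\operatorname{Var}(U'\psi)\le1/(4p)$ for every $\psi$ with values in $[0,1]$. This gives $s(P)\le1/(2\sqrt p)$, and hence $\mathrm{sd}(C)=\infty$.

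*The first inclusion is strict.* Let $X$ be the infinite hypercube of finitely supported binary sequences, with unit vectors $e_1,e_2,\dots$. Write $N(v)$ for the set of neighbors of $v$. Following Huang's signing of the hypercube [24], define

$$c_v(x)=1\iff x=v\oplus e_i\text{ for some }i\text{ such that }v_1+\dots+v_{i-1}\text{ is even},$$

and let $C=\{c_v:v\in X\}$.

We first show that $C$ is not learnable with pure DP. Let $v$ be uniform on $\{0,1\}^M$. Let $P$ be uniform on the $M$ neighbors of $v$ in that subcube, labeled by $c_v$. The operators

$$(\Gamma_if)(v)=(-1)^{v_1+\dots+v_{i-1}}f(v\oplus e_i)$$

are symmetric, square to the identity, and anticommute. Hence $(\sum_{i\le M}\Gamma_i)^2=M\cdot I$. For a fixed classifier $h$ and $f=2h-1$, we have

$$1-2L_P(h)=\frac1M\sum_{i\le M}(\Gamma_if)(v).$$

This variable has second moment $1/M$. So $\Pr[L_P(h)\le1/4]\le4/M$, which contradicts (7) for large $M$.

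We next show that $C$ is safely learnable. Distinct vertices share at most two neighbors. Three positive examples therefore determine the concept, and $\mathrm{Ldim}(C)\le3$.

Suppose for a contradiction that a balanced realizable $P$ has spread $s\le2^{-53}$. Let $c_v$ be the random concept that realizes $P$. Put $\mu^+(x)=\mu(x,1)$, which is a measure of total mass $1/2$.

Let $b=48$, and let $H:X\to\mathbb F_2^b$ be the linear map that sends each $e_i$ to an independent uniformly random unit vector. For $u\in\mathbb F_2^b$, define

$$\varphi_{H,u}(x,y)=y\cdot\mathbf 1\{H(x)\oplus u\text{ is a unit vector}\}.$$

All positive records of $P$ lie in $N(v)$, so $\mathbb E\,P\varphi_{H,H(v)}=1/2$. For fixed $H$ there are only $2^b$ statistics $\varphi_{H,u}$. Hence

$$\mathbb E\,\mu\varphi_{H,H(v)}\ge1/2-2^bs.$$

Let $x$ be at distance $t\ne1$ from $v$. If $t$ is even, $H(x)\oplus H(v)$ is never a unit vector. If $t\ge3$ is odd, the probability that it is a unit vector equals $b$ times the probability that $t+1$ random unit vectors sum to zero. By Fourier expansion, this is $b\,\mathbb E\lambda^{t+1}\le b\,\mathbb E\lambda^4\le3/b$, where $\lambda$ is the average of $b$ independent random signs. Averaging over $H$ gives

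$$\mathbb E\,\mu^+(N(v))\ge\frac12-2^bs-\frac3{2b}\ge\frac12-\frac1{16}.$$

Call a vertex $v$ *heavy* if $\mu^+(N(v))\ge3/8$. By Markov's inequality, the random $v$ is heavy with probability at least $1/2$. There are two cases.

- There is only one heavy vertex $v_0$. Then $L_P(c_{v_0})=0$ with probability at least $1/2$, while $L_\mu(c_{v_0})=1/2$. So $s\ge1/4$.
- There are two heavy vertices. Their common neighbors, of which there are at most two, carry $\mu^+$-mass at least $1/4$. So some $x$ has $\mu(x,1)\ge1/8$, and (4) gives $s\ge1/16$.

Both cases contradict $s\le2^{-53}$. Thus $\mathrm{sd}(C)\le2^{53}$, and $C$ is safely learnable by Theorem 3.1. ∎

## 7 Discussion

### 7.1 Representativeness Does Not Replace Independence

On IID data, every class of finite VC dimension can be learned with small advantage. A learner that uses a random $n'$ of its $n$ records has advantage at most $n'/n$. Theorem 3.1 shows that this protection depends on real independence. Under quasi-independence, subsampling and every other defense fail for thresholds and for lines.

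The two obstructions are independent of each other. Lines have finite Littlestone dimension and infinite statistical dimension. Thresholds on the rationals have infinite Littlestone dimension and statistical dimension at most $8$. To see the latter, let $t$ be a median feature of a balanced mean $\mu$. The events $\{x\le t,\,y=1\}$ and $\{x\ge t,\,y=0\}$ each have $\mu$-mass at least $1/4$. Every realizable population misses one of them, so the spread is at least $1/8$.

### 7.2 Limits of the Results

Our results concern binary labels and average membership advantage. They do not give a worst-case guarantee for each individual, and the defenses are not computationally efficient.

The bound on $1/s_0$ in Section 5.3 is exponential. We do not know whether, for realizable data, a bound polynomial in the two dimensions is possible without any dependence on $|X|$.

The distribution in Theorem 4.2 depends on the learner and uses a domain of Ramsey-type size. The theorem rules out a general guarantee, but it does not predict attack success on natural datasets. Finally, quasi-independence is weaker than closeness in total variation. An auditor who knows the construction and compares whole records with one another may detect the dependence.

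## 8 Related Work

### 8.1 Privacy under Data Dependencies

Kifer and Machanavajjhala [7] show that correlations weaken the inferential guarantees of DP, and Tschantz et al. [25] survey the resulting debate. Humphries et al. [4] bring the issue to membership inference and define the experiment that we use. Rogers et al. [8] show that approximate DP bounds max-information for product distributions but not in general, a gap that reappears in Theorem 6.1.

Ghosh and Kleinberg [5] bound inference from pure DP mechanisms under positive affiliation or weak influence. Kontorovich et al. [6] prove that DP generalizes under small Gibbs dependence, which by (2) bounds membership advantage. These conditions restrict the conditional distributions of records, whereas spread only restricts fixed averages. The model of concentrated queries of Bassily and Freund [26] is closer to ours. Short transcripts are known to prevent overfitting [27], including in that model [6], and the last step of Section 5.3 uses the same principle. These works do not characterize the learnable classes.

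### 8.2 Characterizations of Private and Stable Learning

Pure DP learning is characterized by representation dimension [28] and by one-way communication complexity [23]. Approximate DP learning is characterized by Littlestone dimension [10, 11]. Livni and Moran [29] also use the Ramsey method to show that threshold learners must depend strongly on their samples. Theorem 4.2 turns leakage about one record into exposure of all members of a quasi-independent sample.

The short list of Lemma 5.4 is a form of list replicability [30]. The comparison with an ideal run in Theorem 5.1 is a form of perfect generalization [31]. The pure DP lower bound for the hypercube is related to the absence of constant-size adjacency sketches for subgraphs of hypercubes [32].

Kasiviswanathan et al. [22] identify statistical query learning with locally private learning. Feldman [12] characterizes statistical query complexity and proves that lines are hard in the distribution-free model. To our knowledge, the role of the statistical dimension in membership privacy, and the characterization obtained by combining it with the Littlestone dimension, are new.

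## 9 Conclusion

Whether a representative sample allows protection against membership inference depends on the learning task. For distribution-free binary classification on countable domains, protection is possible exactly when the Littlestone dimension and the statistical dimension are both finite. In that case, a sufficiently accurate law of large numbers for each fixed statistic is enough. Otherwise, every learner that beats random guessing can be attacked on quasi-independent data. The boundary between the two cases lies strictly between pure and approximate differential privacy.
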